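# HUBER ADDITIVE MODELS FOR STATIONARY TIME SERIES: COUNTEREXAMPLES AND A SHORT PROOF OF THE CORRECT RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sparse Huber additive model (SpHAM) of Wang et al. (2022) combines the Huber loss with a group penalty on kernel coefficients. Their main theorem asserts a squared error as small as $O(T^{-1/2})$ for every stationary process. That theorem is false, so it has no proof at full strength. It fails for dependent data under every tuning, and for i.i.d. data under the prescribed tuning. We give a short proof of a corrected theorem for the same estimator. With a larger regularization parameter and a quantitative bound on dependence, the rate is $O(T^{-r})$ for targets of regularity $r\in(0,\frac12]$. At $r=\frac12$ this is the rate originally announced, and for every $r$ we show that no tuning improves the exponent. The proof uses three sample means and one comparison of objective values. It also covers unbounded innovations with bounded conditional variance.

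## 1 INTRODUCTION

Additive models are a standard way to fit nonlinear time series while keeping the effect of each input visible. Their analysis usually assumes light-tailed innovations and a mixing condition. Wang et al. (2022) introduced SpHAM to relax both, and their Theorem 1 states a convergence rate under stationarity alone.

We set out to simplify the proof of that theorem, but the statement is not true. A stationary process may draw one input and repeat it forever, and then nothing is learned about the other inputs. Excluding such processes is not enough, because the prescribed penalty is too weak even for independent data. Our contributions are the following:

- *Counterexamples*: Theorem 1 shows that three parts of the published statement must change: the hypothesis on dependence, the regularization parameter, and the exponent when $r<\frac12$.
- *A corrected theorem with a short proof*: Theorem 2 keeps the estimator, the error norm, and the assumptions on the kernels and the target. Its proof needs no Rademacher complexity, covering number or auxiliary regularized estimator. We assume neither an eigenvalue decay rate nor incoherence between the additive components.

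**Related works**: The closest work is Wang et al. (2022), whose argument combines six lemmas and four propositions with the sequential bounds of Kuznetsov & Mohri (2018). We know of no other proof and no earlier correction. Chen et al. (2017) studied group sparse kernel additive models for classification, and Sun & Wu (2011) studied coefficient penalties for least squares with one kernel. Koltchinskii & Yuan (2010) and, for mixing data, Zhou & Raskutti (2018) analyze different estimators, which penalize function norms.

Several of our tools are borrowed. Concentration in a norm defined by a regularized covariance operator follows Caponnetto & De Vito (2007). Using the curvature of the Huber loss only at small residuals follows Sun et al. (2020); see Fan et al. (2019) for Markov data. Absorbing the noise into the penalty is the usual lasso argument (Bickel et al., 2009), and the reduction from mixing to independence follows Yu (1994). The step particular to this paper is Lemma 2, which bounds the leverage function in a norm adapted to the coefficient penalty. Table 1 compares the two statements.

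Table 1: The published and corrected statements (confidence level fixed)

| | Wang et al. (2022) | This paper |
|---|---|---|
| Dependence | Unrestricted | Enters through Definition 1 |
| Response | Bounded | Bounded conditional mean and variance |
| $\lambda$ for i.i.d. data | $T^{-1/(4r)-m}$ | Of order $T^{-r/2}$ |
| Best rate | $T^{-1/2}$ (false) | $T^{-r}$ (sharp exponent) |

Section 2 fixes notation, Section 3 states the results, Section 4 constructs the examples, and Section 5 concludes. All proofs are in the appendices.

## 2 PRELIMINARY

Let $Z^t=(X^t,Y^t)$, $t\in\mathbb Z$, be strictly stationary, with $X^t$ in a compact set $\mathcal X_1\times\dots\times\mathcal X_p\subset\mathbb R^p$. The model is
$$Y^t=f^*(X^t)+\varepsilon^t,\qquad f^*(x)=\sum_{j=1}^pf_j^*(x_j),\qquad \mathbb E[\varepsilon^t\mid X^t]=0 .$$
Wang et al. (2022) use the last condition implicitly when they identify excess risk with squared error. We omit the time index for a generic observation. We write $\|\cdot\|_\rho$ for the $L_2$ norm under the marginal law of $X$, which is also that of $X^{T+1}$, and put $\|f\|_T^2=\frac1T\sum_{t=1}^Tf(X^t)^2$. Sup norms are essential suprema.

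The Huber loss is $\ell_\sigma(e)=e^2$ for $|e|<\sigma$ and $\ell_\sigma(e)=2\sigma|e|-\sigma^2$ otherwise. Its derivative is 2-Lipschitz, and $|\ell_\sigma'(e)|=2\min\{|e|,\sigma\}$.

## 3 METHOD

### 3.1 SPARSE HUBER ADDITIVE MODELS

Let $K_j$ be a Mercer kernel on $\mathcal X_j$ with reproducing kernel Hilbert space $\mathcal H_j$, and fix weights $\tau_j>0$. For $\alpha_1,\dots,\alpha_p\in\mathbb R^T$, let $f^\alpha(x)=\sum_{j,t}\alpha_{tj}K_j(X_j^t,x_j)$. SpHAM is $\hat f=f^{\hat\alpha}$, where $\hat\alpha$ is any minimizer of
$$\frac1T\sum_{t=1}^T\ell_\sigma\big(Y^t-f^\alpha(X^t)\big)+\lambda\sum_{j=1}^p\tau_j\|\alpha_j\|_2 .\tag{1}$$

### 3.2 ASYMPTOTIC THEORY ANALYSIS

#### 3.2.1 THE PUBLISHED STATEMENT

The assumptions of Wang et al. (2022) are as follows. Here $L_{K_j}$ is the integral operator of $K_j$ on $L_2$ of the law of $X_j$.

**Assumption 1.** *$|Y|\le M$ almost surely. In particular, $\mathbb E|Y|^{1+c}<\infty$ for every $c>0$.*

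**Assumption 2.** *$K_j(x,x)\le\kappa^2$ for all $j$ and $x$.*

**Assumption 3.** *For some $r\in(0,\frac12]$, each $f_j^*$ equals $L_{K_j}^rg_j^*$ with $g_j^*\in L_2$.*

Their Theorem 1 takes $\sigma=T^m$ and $\lambda=T^{-1/(4r)-m}$. It asserts that, with probability at least $1-\delta$,
$$\|\hat f-f^*\|_\rho^2\le\widetilde C\log(1/\delta)\,T^{\Psi},\tag{2}$$
where $\widetilde C$ does not depend on $T$ or $\delta$, and
$$\Psi=\max\Big\{-\tfrac12,\ m-1,\ \omega-cm,\ 2\omega-cm\Big\},\qquad \omega=\tfrac1{4r}+m-1 .$$
Thus $\Psi\ge-\frac12$, with equality when $0<m\le\frac12$ and $c$ is large.

**Theorem 1.** *The assertion (2) is false. Each of the following occurs for a stationary model that satisfies Assumptions 1–3 and has i.i.d. innovations independent of the inputs.*

*(a) For all $T,\lambda,\sigma$, we have $\|\hat f-f^*\|_\rho^2\ge\frac12$ almost surely.*

*(b) The data are i.i.d. For every $m>0$ and $r\in(0,\frac12]$, the prescribed tuning gives $\|\hat f-f^*\|_\rho^2\ge\frac1{32}(\log_2T)^{-4}$ with probability tending to one along $T=2^n$.*

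*(c) The data are i.i.d., and $r\in(0,\frac12]$ and $\gamma\in(0,\frac12)$ are given in advance. With probability tending to one along $T=2^{n!}$, we have $\|\hat f-f^*\|_\rho^2>T^{-r-2\gamma}$ for all $\lambda,\sigma>0$ simultaneously.*

**Remark 1.** The models in (a) and (b) satisfy Assumption 3 for all $r$ at once. Because (b) is i.i.d., measuring the error under the conditional law of $X^{T+1}$ given the past would not rescue (2).

**Remark 2.** At least two steps of the published argument fail. Its Lemma 1 bounds the penalty term $\sum_j\tau_j\|\hat\alpha_j\|_2$ by $O(1/(\lambda T))$, but the comparison with $\alpha=0$ used there gives only $M^2/\lambda$. Its Lemma 3 adapts a bound of Kuznetsov & Mohri (2018) that concerns the conditional risk and contains a discrepancy term. Stationarity neither turns that risk into the marginal one nor makes the discrepancy vanish.

#### 3.2.2 FUNCTION APPROXIMATION FOR STATIONARY TIME SERIES

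By Theorem 1(a), any valid bound must involve the dependence. We need only the speed at which a single sample mean concentrates. Write $\bar G=\frac1T\sum_{t=1}^TG(Z^t)$.

**Definition 1.** *A number $u>0$ is a concentration level at $(T,\delta)$ if, for each bounded measurable $G$ with values in a separable Hilbert space,*
$$\|\bar G-\mathbb EG\|\le u\,(\mathbb E\|G\|^2)^{1/2}+u^2\|G\|_\infty$$
*with probability at least $1-\delta/3$.*

Let $\beta(b)$ be the total variation distance between the joint law of $(Z^t)_{t\le0}$ and $(Z^t)_{t\ge b}$ and the product of their laws. Let $\varrho(i)$ be the maximal correlation between square-integrable functions of $Z^0$ and of $Z^i$.

**Lemma 1.** *The following are concentration levels.*

*(a) $u=2\sqrt{b\log(12b/\delta)/T}$, for any integer $1\le b\le T$ with $T\beta(b)\le\delta/6$. For i.i.d. data one may take $b=1$.*

*(b) $u=\sqrt{3(1+2\sum_{i=1}^{T-1}\varrho(i))/(\delta T)}$, for any stationary process.*

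Assumption 1 can be replaced by the following weaker condition.

**Assumption 1′.** *$|f^*(X)|\le M$ and $\mathbb E[\varepsilon^2\mid X]\le M^2$ almost surely.*

Put $k=\max\{1,p\kappa^2\}$. Constants, including those hidden in $\lesssim$, depend only on $p$, $\kappa$, $M$, the $\tau_j$ and the $\|g_j^*\|_\rho$.

**Theorem 2.** *Under Assumptions 1′, 2 and 3, there are constants $\eta_0\in(0,1]$ and $a_0,C\ge1$ with the following property. Let $u$ be a concentration level at $(T,\delta)$, and choose*
$$16ku\le\eta\le\eta_0,\qquad a\ge a_0,\qquad\lambda=a\sqrt T\,\eta^{1+r},\qquad\sigma=\eta^{r-1}.$$
*Then, with probability at least $1-\delta$, every minimizer of (1) satisfies*
$$\|\hat f-f^*\|_\rho^2\le Ca\,\eta^{2r}.$$
*Under Assumption 1, the same holds for each $\sigma\ge\eta^{r-1}$.*

Substituting Lemma 1(a) with $b=1$ gives the counterpart of (2).

**Corollary 1.** *Let the data be i.i.d., let Assumptions 1–3 hold, and let $\sigma=T^m$ with $m>0$. Set*
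$$\eta=\max\Big\{32k\sqrt{\log(12/\delta)/T},\ T^{-m/(1-r)}\Big\},\qquad\lambda=a_0\sqrt T\eta^{1+r}.$$
*If $T$ is large enough that $\eta\le\eta_0$, then with probability at least $1-\delta$,*
$$\|\hat f-f^*\|_\rho^2\lesssim\Big(\frac{\log(12/\delta)}T\Big)^r+T^{-2rm/(1-r)}.$$

**Remark 3.** For $m\ge(1-r)/2$ the rate is $T^{-r}$, and Theorem 1(c) shows that no tuning of SpHAM improves this exponent. In particular, $r=\frac12$ and $m\ge\frac14$ give $T^{-1/2}$, the best rate asserted in (2). By Lemma 1, the rate $T^{-r}$ persists for fixed $\delta$ when $\sum_i\varrho(i)<\infty$. It holds up to logarithms under geometric $\beta$-mixing. Inputs may be lagged responses.

**Remark 4.** Our choice of $\lambda$ depends on $\delta$ and on the constants of the model. We do not claim that the bound is sharp for $m<(1-r)/2$, or that SpHAM is minimax optimal for $r<\frac12$.

## 4 EXAMPLES

The following models establish the three parts of Theorem 1. In each, $\tau_j=1$.

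*Example A.* Let $p=1$, $\mathcal X_1=\{0,1\}$ and $K_1(x,x')=\mathbf 1\{x=x'\}$. Draw $X^0$ uniformly, and set $X^t=X^0$ and $Y^t=1$ for all $t$. Thus $f^*=1$.

*Example B.* Let $p=1$ and $\mathcal X_1=\{0\}\cup\{1/i:i\ge1\}$. Split the positive points into consecutive blocks $B_n$ of size $2^n$, $n\ge1$. Spread the mass $q_n=1/(n(n+1))$ evenly over $B_n$. Let $K_1(x,x')=1/n$ if $x=x'\in B_n$, and let it be zero otherwise. The $X^t$ are i.i.d., and the $Y^t$ are i.i.d. uniform signs independent of them. Thus $f^*=0$.

*Example C.* Let $p=3$, with each $\mathcal X_j$ as in Example B. Put $T_n=2^{n!}$. For $n\ge2$, put $q_n=T_{n-1}^{-2}$, and let block $n$ consist of
$$\mathsf a_n=\tfrac1{3n},\quad\mathsf b_n=\tfrac1{3n+1},\quad\mathsf c_n=\tfrac1{3n+2},\qquad\text{with masses}\quad q_n,\quad q_n,\quad q_n/T_n .$$
The remaining mass, which exceeds $\frac14$, sits at $0$. Draw $U^t$ i.i.d. from this law and set $X^t=(U^t,U^t,U^t)$. With $\phi_n=\mathbf 1_{\mathsf a_n}+T_n^{-1/2}\mathbf 1_{\mathsf b_n}+\mathbf 1_{\mathsf c_n}$, define
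$$K_1=\sum_nT_n^{-1/2-\gamma}\,\mathbf 1_{\mathsf b_n}\otimes\mathbf 1_{\mathsf b_n},\qquad K_2=\sum_nq_n\,\phi_n\otimes\phi_n,\qquad K_3=\sum_nq_n\,\mathbf 1_{\mathsf a_n}\otimes\mathbf 1_{\mathsf a_n}.$$
Finally, let $f^*=f_1^*=L_{K_1}^r1$ and $\varepsilon^t=0$.

All these kernels are uniform limits of continuous positive semi-definite kernels, so they are Mercer kernels.

## 5 CONCLUSION

The rate published for SpHAM does not follow from stationarity, and it fails under the published tuning even for independent data. With a larger penalty and weak dependence, the estimator attains $T^{-r}$, and this exponent is the best it can guarantee under Assumptions 1–3.

## REFERENCES

P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37, 2009.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7, 2007.

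H. Chen, X. Wang, C. Deng and H. Huang. Group sparse additive machine. *NeurIPS*, 2017.

J. Fan, Y. Guo and B. Jiang. Adaptive Huber regression on Markov-dependent data. arXiv:1904.09027, 2019.

V. Koltchinskii and M. Yuan. Sparsity in multiple kernel learning. *Ann. Statist.*, 38, 2010.

V. Kuznetsov and M. Mohri. Theory and algorithms for forecasting time series. arXiv:1803.05814, 2018.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

H. Sun and Q. Wu. Least square regression with indefinite kernels and coefficient regularization. *Appl. Comput. Harmon. Anal.*, 30, 2011.

Q. Sun, W.-X. Zhou and J. Fan. Adaptive Huber regression. *J. Amer. Statist. Assoc.*, 115, 2020.

Y. Wang, X. Zhong, F. He, H. Chen and D. Tao. Huber additive models for non-stationary time series analysis. *ICLR*, 2022.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 22, 1994.

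H. H. Zhou and G. Raskutti. Non-parametric sparse additive auto-regressive network models. arXiv:1801.07644, 2018.

## A PROOF SKETCH

In Example A, half of the input space is never observed. In Example B, the small penalty forces the estimator to fit the noise. In Example C, two components nearly cancel on the sample and leave a spike at an unobserved point.

Such cancellation is the main obstacle to Theorem 2, since the fit controls only the sum of the components. We therefore use one norm, $\|Q^{1/2}v\|$, that combines the $L_2$ norm of the sum with a componentwise norm controlled by the penalty. Lemma 2 shows that both the curvature and the gradient of the loss concentrate in this norm. Comparing $\hat\alpha$ with one explicit coefficient vector then leaves an inequality in two scalars.

## B PROOF OF THEOREM 1

Assumptions 1 and 2 are immediate in all three examples. Assumption 3 holds because $L_{K_1}=I/2$ in Example A, because $f^*=0$ in Example B, and by construction in Example C.

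**(a)** In Example A, every $f^\alpha$ vanishes at $1-X^0$. This point has mass $\frac12$, and $f^*=1$ there. $\square$

**(b)** In Example B, let $T=2^n$, let $\mathbf K$ be the Gram matrix, and put $\xi_t=\ell_\sigma'(Y^t-\hat f(X^t))$. Subgradients of $\|\cdot\|_2$ have norm at most one, so optimality in (1) gives
$$\|\mathbf K\xi\|_2^2\le\lambda^2T^2\le T^{1-2m}.$$
Call $t$ *single* if $X^t\in B_n$ and this point occurs only once in the sample. For such $t$ we have $(\mathbf K\xi)_t=\xi_t/n$. If moreover $|\hat f(X^t)|<\frac12$, then $|\xi_t|\ge1$. Hence at most $n^2T^{1-2m}=o(Tq_n)$ single indices have $|\hat f(X^t)|<\frac12$.

The number of $t$ with $X^t\in B_n$ is binomial with mean $Tq_n\to\infty$. The expected number of these that are not single is at most $Tq_n^2=o(Tq_n)$. By the Chebyshev and Markov inequalities, with probability tending to one, $|\hat f|\ge\frac12$ on at least $Tq_n/2$ distinct points of $B_n$. Each has mass $q_n/T$, so $\|\hat f\|_\rho^2\ge q_n^2/8\ge1/(32n^4)$. $\square$

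**(c)** In Example C, regard functions of $X$ as functions of $U$. Let $T=T_n$, and note that $T_{n-1}=T^{1/n}=T^{o(1)}$.

The points $0,\mathsf a_n,\mathsf b_n$ and the points of earlier blocks have mass at least $T^{-3/n}$. By Chebyshev's inequality, with probability tending to one, each of these $O(n)$ points is sampled at least $T^{1-3/n}/2$ times. The probability of sampling any other point is at most $q_n+O(1/T)\to0$. We work on the event that the first happens and the second does not. All $o(1)$ terms below are uniform in $\lambda$ and $\sigma$.

Put $F=f^*(\mathsf b_n)=(q_nT^{-1/2-\gamma})^r$. Then $F\sqrt T\to\infty$ and $q_nF^2\ge T^{-r-\gamma-o(1)}$. Suppose that $\|\hat f-f^*\|_\rho^2\le T^{-r-2\gamma}$. It follows that $\hat f(\mathsf b_n)=(1+o(1))F$, and that $|\hat f|\le T^{o(1)}$ on the sample.

We now reproduce these fitted values with a small penalty.

- At $0$, every $f^\alpha$ vanishes.
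- On block $i<n$, use $K_1(\mathsf b_i,\cdot)$, $K_2(\mathsf a_i,\cdot)$ and $K_3(\mathsf a_i,\cdot)$. They span all functions on the block, and the required coefficients have size at most $T^{o(1)}$.
- On $\{\mathsf a_n,\mathsf b_n\}$, use $K_2(\mathsf a_n,\cdot)$ and $K_3(\mathsf a_n,\cdot)$, with coefficients $\sqrt T\hat f(\mathsf b_n)/q_n$ and $(\hat f(\mathsf a_n)-\sqrt T\hat f(\mathsf b_n))/q_n$.

All $O(n)$ coefficients have size at most $FT^{1/2+o(1)}$. Dividing each equally among the occurrences of its center gives an $\alpha$ with $\sum_j\|\alpha_j\|_2\le FT^{o(1)}$. It has the same loss as $\hat\alpha$, so $\hat\alpha$ obeys the same bound. The first component of $\hat f$ therefore satisfies
$$|\hat f_1(\mathsf b_n)|\le T^{-1/2-\gamma}\sqrt T\,\|\hat\alpha_1\|_2=o(F).$$
Since $\hat f_3(\mathsf b_n)=0$, we get $\hat f_2(\mathsf b_n)=(1+o(1))F$. On block $n$ the function $\hat f_2$ is a multiple of $\phi_n$, so $\hat f(\mathsf c_n)=\hat f_2(\mathsf c_n)=(1+o(1))F\sqrt T$. But $f^*(\mathsf c_n)=0$, so this point alone contributes $(1+o(1))q_nF^2$ to the squared error. For large $n$ this exceeds $T^{-r-2\gamma}$, a contradiction. $\square$

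## C PROOF OF THEOREM 2

Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_p$ and $\Phi(x)=(K_j(x_j,\cdot))_{j\le p}$, so that $\|\Phi\|^2\le k$. For $v\in\mathcal H$, write $f_v(x)=\langle v,\Phi(x)\rangle=\sum_jv_j(x_j)$.

Let $\Sigma=\mathbb E[\Phi\otimes\Phi]$, with diagonal blocks $\Sigma_j$, and let $\hat\Sigma$ and $\hat\Sigma_j$ be the empirical versions. Put $A=\Sigma_1\oplus\dots\oplus\Sigma_p$, so that $\operatorname{tr}A\le k$. Define
$$|v|_*=\|(A+\eta)^{-1/2}v\|,\qquad Q=\Sigma+\eta^2(A+\eta)^{-1}.$$
Then $Q$ has a bounded inverse, and $\|Q^{1/2}v\|^2=\|f_v\|_\rho^2+\eta^2|v|_*^2$.

**Lemma 2.** *For $0<\eta\le1$, the leverage function $w=\|Q^{-1/2}\Phi\|^2$ satisfies $\|w\|_\infty\le2k^2/\eta^2$ and $\|w\|_\rho\le2k/\eta$.*

*Proof.* The first bound follows from $Q^{-1}\preceq(A+\eta)/\eta^2$. The operator $D=Q^{-1/2}\Sigma Q^{-1/2}$ satisfies $0\preceq D\preceq I$ and $\operatorname{tr}D=\mathbb Ew\le\|w\|_\rho$. Since $w=\langle\Phi,Q^{-1}\Phi\rangle$, Cauchy–Schwarz gives
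$$\|w\|_\rho^2\le k\,\mathbb E\|Q^{-1}\Phi\|^2=k\operatorname{tr}(DQ^{-1})\le\frac k{\eta^2}\operatorname{tr}\big(D(A+\eta)\big)\le\frac{k^2}{\eta^2}+\frac k\eta\|w\|_\rho .$$
Solving this quadratic inequality gives the second bound. $\square$

### C.1 APPROXIMATION

Let $(\zeta_i,\psi_i)$ be the $L_2$-orthonormal eigenpairs of $L_{K_j}$ with $\zeta_i>0$. The functions $\sqrt{\zeta_i}\psi_i$ are orthonormal in $\mathcal H_j$. Hence $\theta_j=\sum_{\zeta_i>\eta}\zeta_i^r\langle g_j^*,\psi_i\rangle_\rho\,\psi_i$ satisfies $\|\theta_j\|\le\eta^{r-1/2}\|g_j^*\|_\rho$ and $\|f_j^*-\theta_j\|_\rho\le\eta^r\|g_j^*\|_\rho$. With $\theta=(\theta_j)_j$ and $d=f^*-f_\theta$, we have
$$\|\theta\|\lesssim\eta^{r-1/2},\qquad\|d\|_\rho\lesssim\eta^r,\qquad\|d\|_\infty\le M+\sqrt k\|\theta\|\lesssim\eta^{r-1/2}.\tag{3}$$

Put $e=Y-f_\theta(X)=\varepsilon+d(X)$ and $\chi=\mathbf 1\{|e|\le\sigma/2\}$. Then $\mathbb E[e^2\mid X]\le M^2+d(X)^2\lesssim\eta^{2r-1}\le\eta\sigma^2$. For small enough $\eta_0$,
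$$\mathbb E[\chi\mid X]\ge\tfrac34,\qquad|\ell_\sigma'(e)|\lesssim\eta^{r-1}.\tag{4}$$
The first bound is Markov's inequality. The second is immediate if $\sigma=\eta^{r-1}$. Under Assumption 1 it holds for larger $\sigma$ too, because then $|e|\lesssim\eta^{r-1/2}$.

### C.2 THREE SAMPLE MEANS

Apply Definition 1 to
$$G_1=\Phi\otimes\Phi,\qquad G_2=\chi\,(Q^{-1/2}\Phi)\otimes(Q^{-1/2}\Phi),\qquad G_3=\ell_\sigma'(e)\,Q^{-1/2}\Phi,$$
using the Hilbert–Schmidt norm for the first two. All three bounds hold with probability at least $1-\delta$. We work on this event, and recall that $u\le\eta/(16k)$.

*Covariance.* Since $\|G_1\|\le k$, we have $\|\hat\Sigma-\Sigma\|\le2ku\le\eta$. Therefore
$$\hat\Sigma_j\preceq\Sigma_j+\eta\quad\text{for all }j.\tag{5}$$

*Curvature.* Since $\|G_2\|\le w$, Lemma 2 gives $\|\bar G_2-\mathbb EG_2\|\le2ku/\eta+2k^2u^2/\eta^2\le\frac14$. Write $\|v\|_\chi^2=\frac1T\sum_t\chi^tf_v(X^t)^2$. Testing against $Q^{1/2}v$ and using (4), we get
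$$\|v\|_\chi^2\ge\tfrac34\|f_v\|_\rho^2-\tfrac14\|Q^{1/2}v\|^2=\tfrac12\|Q^{1/2}v\|^2-\tfrac34\eta^2|v|_*^2 .$$
Thus, for all $v\in\mathcal H$,
$$\|Q^{1/2}v\|\le2\|v\|_\chi+2\eta|v|_* .\tag{6}$$

*Gradient.* Let $\mu(X)=\mathbb E[\ell_\sigma'(e)\mid X]$. We have $|\ell_\sigma'(e)-2\varepsilon|\le2|d|+2\varepsilon^2/\sigma$, so $|\mu|\le2|d|+2M^2/\sigma$. Since $1/\sigma\le\eta^{1-r}\le\eta^r$,
$$\|\mathbb EG_3\|=\sup_{\|Q^{1/2}v\|\le1}\mathbb E[\mu f_v]\le\|\mu\|_\rho\lesssim\eta^r .$$
By Lemma 2, (3) and (4),
$$\mathbb E\|G_3\|^2\le4M^2\|w\|_\rho+4\|d\|_\rho^2\|w\|_\infty\lesssim\eta^{2r-2},\qquad\|G_3\|_\infty\lesssim\eta^{r-2}.$$
As $u\le\eta$, it follows that $\|\bar G_3\|\lesssim\eta^r$. Equivalently, for all $v\in\mathcal H$,
$$\Big|\frac1T\sum_t\ell_\sigma'(e^t)f_v(X^t)\Big|\lesssim\eta^r\|Q^{1/2}v\| .\tag{7}$$

### C.3 THE PENALTY

To each $\alpha$ associate the vector $v$ with $v_j=\sum_t\alpha_{tj}K_j(X_j^t,\cdot)-\theta_j$, so that $f_v=f^\alpha-f_\theta$. Associate also the two scalars
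$$s=1+\eta^{1-r}\sqrt T\sum_j\|\alpha_j\|_2,\qquad y=\eta^{-r}\|v\|_\chi .$$
The penalty in (1) lies between $\min_j\tau_j$ and $\max_j\tau_j$ times $a\eta^{2r}(s-1)$.

For $h\in\mathcal H_j$, Cauchy–Schwarz and (5) give
$$\langle v_j+\theta_j,h\rangle=\sum_t\alpha_{tj}h(X_j^t)\le\sqrt T\|\alpha_j\|_2\,\|(\Sigma_j+\eta)^{1/2}h\| .$$
By duality, $|v+\theta|_*\le\sqrt T\sum_j\|\alpha_j\|_2$. Also $|\theta|_*\le\eta^{-1/2}\|\theta\|\lesssim\eta^{r-1}$. Hence $|v|_*\lesssim\eta^{r-1}s$, and with (6) we obtain
$$\|f_v\|_\infty\le\sqrt{k(k+1)}\,|v|_*\lesssim\sigma s,\qquad\|Q^{1/2}v\|\lesssim\eta^r(y+s).\tag{8}$$

### C.4 COMPARISON

Let $R(e,h)=\ell_\sigma(e-h)-\ell_\sigma(e)+\ell_\sigma'(e)h$. Since $\ell_\sigma''=2\cdot\mathbf 1_{(-\sigma,\sigma)}$ almost everywhere, Taylor's formula gives $0\le R(e,h)\le h^2$. For $|e|\le\sigma/2$ it also gives
$$R(e,h)\ge2\int_0^{\min\{|h|,\sigma/2\}}(|h|-z)\,dz\ge|h|\min\{|h|,\sigma/2\}\ge\frac{h^2}{1+2|h|/\sigma}.$$

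Let $J(\alpha)$ be the objective (1) minus the constant $\frac1T\sum_t\ell_\sigma(e^t)$, divided by $\eta^{2r}$. The residuals of $f^\alpha$ are $e^t-f_v(X^t)$. The bounds on $R$, together with (7) and (8), therefore give constants $c_1,C_1>0$ such that, for every $\alpha$,
$$c_1\Big(\frac{y^2}s+a(s-1)\Big)-C_1(y+s)\ \le\ J(\alpha)\ \le\ \eta^{-2r}\|f_v\|_T^2+C_1(y+as).\tag{9}$$

Now take $h_j=(\hat\Sigma_j+\eta)^{-1}\theta_j$ and $\alpha_{tj}=h_j(X_j^t)/T$. Then $v_j=\hat\Sigma_jh_j-\theta_j=-\eta h_j$, and
$$\sqrt T\|\alpha_j\|_2=\|h_j\|_T=\|\hat\Sigma_j^{1/2}(\hat\Sigma_j+\eta)^{-1}\theta_j\|\le\eta^{-1/2}\|\theta_j\|\lesssim\eta^{r-1}.$$
For this choice, $s\lesssim1$ and $y\le\eta^{-r}\|f_v\|_T\lesssim1$. The upper bound in (9) gives $J(\hat\alpha)\le J(\alpha)\lesssim a$.

From here on, $v,s,y$ belong to $\hat\alpha$. The lower bound in (9) gives a constant $C_2\ge1$, independent of $a\geq1$, with
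$$\frac{y^2}s+as\le C_2(y+s+a)\le\frac{y^2}{2s}+\Big(\frac{C_2^2}2+C_2\Big)s+C_2a .$$
Set $a_0=C_2^2+2C_2$. For $a\ge a_0$ we get $y^2/s+as\le2C_2a$, so $s\le2C_2$ and $y\le2C_2\sqrt a$. By (3) and (8),
$$\|\hat f-f^*\|_\rho\le\|Q^{1/2}v\|+\|d\|_\rho\lesssim\sqrt a\,\eta^r .\qquad\square$$

## D PROOF OF LEMMA 1

**(a)** We use Bernstein's inequality in a separable Hilbert space, the usual weakening of the Bennett bound in Pinelis (1994, Theorem 3.4). For $x>0$, the mean of $n$ independent copies of a bounded $G$ lies within
$$\sqrt{2x\,\mathbb E\|G\|^2/n}+4x\|G\|_\infty/(3n)$$
of $\mathbb EG$ with probability at least $1-2\exp(-x)$.

Split $\{1,\dots,T\}$ into its $b$ residue classes modulo $b$. Each has size $n\ge T/(2b)$. Detaching one observation at a time shows that the joint law of a class is within total variation distance $(n-1)\beta(b)$ of the product law.

Take $x=\log(12b/\delta)$. Outside an event of probability at most $2b\exp(-x)+T\beta(b)\le\delta/3$, every class mean satisfies the bound of Definition 1 with $u=2\sqrt{bx/T}$. So does $\bar G$, which is a convex combination of the class means.

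**(b)** Expand $G$ in an orthonormal basis and bound each coordinate's covariance at lag $i$ by $\varrho(i)$ times its variance. Summing gives
$$\mathbb E\|\bar G-\mathbb EG\|^2\le\frac1T\Big(1+2\sum_{i=1}^{T-1}\varrho(i)\Big)\mathbb E\|G\|^2 .$$
Markov's inequality finishes the proof. $\square$
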